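# A uniformly best ancillary statistic and a unique fiducial distribution for adaptive Gaussian experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The step-by-step fiducial distribution of Veronese and Melilli is conditional on an ancillary statistic, and different ancillaries can give different answers. We resolve this choice for Gaussian experiments in which the design and the stopping rule depend on past observations. Among all ancillaries whose conditional experiments can themselves be performed, one separates informative from uninformative samples best, simultaneously for all parameter values and all Bayes decision problems. It is essentially unique, is a function of the minimal sufficient statistic, and is given by an optimal stopping formula. It yields a fiducial distribution that is an exact conditional confidence distribution. The results cover the first-order autoregression, with known or unknown variance and a stationary, unit or explosive root. For samples of Ornstein–Uhlenbeck paths, we also prove that the conditional model is boundedly complete and that every continuous monotone ancillary is a function of ours. With known variance, the fiducial distribution is a Bayesian posterior only if the observed information is itself ancillary.

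## 1 Introduction

When the maximum likelihood estimator is not sufficient, Fisher (1934) recovers the lost information by conditioning on an ancillary statistic. Veronese & Melilli (2016a), henceforth V&M, make this the first step of their construction of a fiducial distribution. They aim at a unique distribution that obeys the sufficiency principle, and they prove the principle under a completeness assumption. In location-scale models, invariance supplies the ancillary. Elsewhere they turn to approximations (Veronese & Melilli, 2016b), in the tradition of Efron & Hinkley (1978) and Barndorff-Nielsen (1980).

An exact theory has two difficulties to overcome. The first is to find ancillary functions of an incomplete sufficient statistic. This is the problem of the Nile (Fisher, 1936; Kagan & Malinovsky, 2013). The second is to choose among ancillaries, since there may be many incompatible ones (Basu, 1964; Dawid, 2020). Existence alone therefore does not define a fiducial distribution.

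Several rules of choice have been proposed. Basu (1964) and Kalbfleisch (1975) give priority to ancillaries that index experiments which can actually be carried out. Cox (1971) chooses the ancillary for which the conditional Fisher information has the largest variance, but in general this choice depends on the unknown parameter. For recent work on non-uniqueness, see Evans & Frangakis (2022) and, in semiparametric models, Hallin et al. (2026).

We show that the first two proposals together determine a single answer for adaptive Gaussian experiments. Among performable ancillaries, one maximizes Cox's criterion at every parameter value. It does so in the convex order, and it remains optimal when Fisher information is replaced by a Bayes risk. Although its competitors may use all the data and external randomization, it is a function of the sufficient statistic. To our knowledge, no uniform solution of Cox's problem was known for these models. Exact unconditional intervals for the autoregression are classical (Andrews, 1993).

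The tools come from potential theory. Heath (1974), building on Mokobodzki, writes a stopping distribution as a mixture of hitting distributions of nested sets; see also Fitzsimmons (1988). Formula (3) below is the Gittins-type index of El Karoui & Föllmer (2005), and Lemma 1 is a version of partial balayage (Gustafsson & Sakai, 1994). Our contribution is to identify this index as an observable ancillary, to prove its statistical optimality and uniqueness, and to treat unknown variance and the Ornstein–Uhlenbeck model.

Section 2 introduces the models, and Section 3 states the main results. Section 4 compares the fiducial distribution with Bayesian posteriors. Section 5 contains further examples, and Section 6 discusses limitations. Appendix A1 solves an optimal stopping problem, and Appendix A2 contains the remaining proofs.

## 2 Preliminary results

Let $\theta$ be real, $(T_1,B)$ sufficient and $B$ ancillary. Suppose that the conditional distribution function $F_\theta(t|b)$ of $T_1$ is differentiable in $\theta$ and decreases from 1 to 0. The fiducial distribution of V&M is then
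$$H(\theta)=1-F_\theta(t|b).\tag{1}$$

We consider two classes of experiments, with $\theta\in\mathbb R$. Write $\varphi_s$ for the $N(0,s)$ density.

**Case G (known variance).** We observe $dX_r=\theta\xi_r\,dr+d\varepsilon_r$ up to a stopping time, where $\varepsilon$ is a Brownian motion. The design $\xi$ and the stopping rule may depend on the past and on external randomization. Put $U=\int\xi\,dX$ and $I=\int\xi^2dr$, and assume $0<I<\infty$ almost surely for every $\theta$. The likelihood is $\exp(\theta U-\theta^2I/2)$. Set
$$\hat\theta=U/I,\qquad S=1/I,\qquad g_\theta(s,y)=\varphi_s(y-\theta).$$
This case includes discrete-time regressions and is closed under independent replication. We also use the coordinates $(t,x)=(1/s,y/s)$, which correspond to $(I,U)$.

**Case S (unknown variance).** We observe $X_j=\theta\xi_j+\sigma\varepsilon_j$, $j=1,\dots,n$, with $n\ge3$ and independent standard normal errors. Each $\xi_j$ is a function of $X_1,\dots,X_{j-1}$, positively homogeneous of degree one. Set
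$$I=\sum\xi_j^2,\quad \hat\theta=\frac{\sum\xi_jX_j}{I},\quad S^2=\frac{\sum(X_j-\hat\theta\xi_j)^2}{I},\quad g_\theta(s,y)=\frac{c_n}{\{s^2+(y-\theta)^2\}^{n/2}},$$
and assume $I,S>0$ almost surely. For inference on $\theta$ we use scale-invariant statistics. The direction of $(X_1,\dots,X_n)$ has likelihood $g_\theta(S,\hat\theta)$.

In both cases $\mathbf T=(S,\hat\theta)$ is minimal sufficient, and its law is $g_\theta\mu$ for a measure $\mu$ free of $\theta$.

We associate a diffusion $Z$ with each case. In case G, $Z$ moves at unit speed in $s$ and as a Brownian motion in $y$. In case S, $Z$ is Brownian motion in $\mathbb R^{n+1}\times\mathbb R$. There we identify $(s,y)$ with the sphere $\{(w,y):|w|=s\}$ and spread measures uniformly on it. The Green functions are, respectively,
$$g(z,z')=\varphi_{s'-s}(y'-y)1\{s'>s\},\qquad g(z,z')=c_n|z-z'|^{-n},$$
which fixes $c_n$. In both cases $g_\theta=g((0,\theta),\cdot)$. Hence the potential $G\mu(z)=\int g(z,z')\mu(dz')$ satisfies
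$$G\mu(0,\theta)=1\quad\text{for all }\theta.\tag{2}$$

If $B$ is any ancillary statistic, possibly randomized, the conditional law of $\mathbf T$ given $B$ has the form $g_\theta\mu_B$.

**Definition 1.** An experiment $\mu$ is *performable* if $G\mu\le1$. An ancillary $B$ is performable if $\mu_B$ is almost surely performable.

The name is borrowed from Basu (1964), for the following reason.

**Proposition 1.** *Every experiment of case G or case S is performable.*

Thus an ancillary is performable whenever its conditional experiments are again adaptive experiments of the same kind. This includes any randomization used in the design. It also includes the index of any other representation of the experiment as a mixture of adaptive experiments.

*Example 1.* Draw positive barriers $B=(B_1,B_2)$ from a known density. Observe a Brownian motion with drift $\theta$ until it leaves $(-B_1,B_2)$, and let $T_1=\operatorname{sign}(U)/I$. A larger drift increases $T_1$ path by path, and (1) applies. After an exit at the top at time $t$, $H(\theta)$ is the probability of an earlier exit at the top. This depends on $B_1$, whereas the sufficient statistic is $(t,B_2)$. So (1) can violate the sufficiency principle even when one conditions on the design actually used.

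## 3 The best ancillary and its fiducial distribution

From now on we assume that $\mathbf T$ has a density, and write $\mu(dz)=m(z)dz$. The symbols $\mathbb P_z,\mathbb E_z$ refer to $Z$ started at $z$, and $\Pr_\theta,E_\theta$ refer to the data. Define
$$A(z)=\inf_\tau\frac{\mathbb E_z\int_0^\tau m(Z_r)\,dr}{\mathbb P_z(\tau=\infty)},\tag{3}$$
where $\tau$ ranges over the stopping times of $Z$ for which the denominator is positive. We also write $A$ for the statistic $A(\mathbf T)$.

**Theorem 1.**

*i) The statistic $A$ is uniform on $(0,1)$ for every $\theta$, and is performable.*

*ii) Given $A=a$, the law of $\mathbf T$ is $Q^a_\theta=g_\theta\pi_a$, the law of the position of $Z$, started at $(0,\theta)$, at its last visit to $\{A\ge a\}$. In case G, this is the experiment of observing a Brownian motion with drift $\theta$ until its graph first enters $\{A\ge a\}$ in the $(t,x)$ plane.*

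*iii) The function $A$ is locally Lipschitz on every open set on which $m$ is positive and locally Lipschitz.*

If the open set in iii) has probability one, the coarea formula shows that almost every conditional model is carried by a level set of locally finite length within it.

### 3.1 Optimality, uniqueness and the sufficiency principle

Let $\mathcal I(B)$ denote one of the following characteristics of the conditional experiment $\mu_B$:

- (a) its minimal Bayes risk, for a proper prior, a bounded loss and countably many decisions;
- (b) the squared Hellinger distance between two distinct parameter values;
- (c) in case G, its Fisher information $E_\theta(I|B)$ at a point where $E_\theta I<\infty$.

The mean of $\mathcal I(B)$ is the same for all ancillaries. Its dispersion measures how well $B$ distinguishes informative from uninformative samples.

**Theorem 2.** *For every performable ancillary $B$, every $\mathcal I$ as above and every convex function $f$,*
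$$E f(\mathcal I(B))\le E f(\mathcal I(A)).$$
*Suppose that $\mathcal I(B)$ and $\mathcal I(A)$ have the same law, or the same finite variance, for a single $\mathcal I$ of type (b) or (c). Then $A$ is a function of $B$, and $\mu_B=\pi_A$, almost surely.*

Cox's criterion therefore selects the same conditional model at every $\theta$. It also selects the same model whether one starts from all the data or from the sufficient statistic. No completeness is needed.

*Example 1 (ctd.).* The measure $\mu_B$ determines both barriers, so it cannot be a function of $\mathbf T$. For bounded barriers, $A$ is thus strictly better than the actual design by Cox's criterion, at every $\theta$.

### 3.2 Relationships with confidence distributions

For an observed $\mathbf t=(s,y)$ with $a=A(\mathbf t)\in(0,1)$, define
$$H_{\mathbf t}(\theta)=Q^a_\theta\{\hat\theta>y\}+Q^a_\theta\{\hat\theta=y,\ S>s\}.\tag{4}$$
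This is (1) applied to the maximum likelihood estimator, with ties broken by $S$. Emerson & Fleming (1990) use the ordering by $\hat\theta$, unconditionally, in sequential trials.

**Proposition 2.** *$H_{\mathbf t}$ is a continuous distribution function on $\mathbb R$. For every $\theta$, $H_{\mathbf T}(\theta)$ is uniform under $\Pr_\theta$, conditionally on $A$.*

In case S the step-by-step procedure has a second step. Put $q(\theta)=\sum(X_j-\theta\xi_j)^2$. The statistic $\mathbf T$ depends only on the direction of the error vector, so $q(\theta)/\sigma^2$ is $\chi^2_n$ given $\mathbf T$. The fiducial law of $\sigma^2$ given $\theta$ is therefore inverse gamma with parameters $n/2$ and $q(\theta)/2$. Both steps are exact given $A$.

### 3.3 The Ornstein–Uhlenbeck model

Consider $n\ge1$ independent paths of $dX_r=\theta X_r\,dr+d\varepsilon_r$ on $[0,1]$, started at zero. For $n=1$ this is the usual limit experiment for a root near unity. Writing $X$ for the vector of paths,
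$$U=(|X_1|^2-n)/2,\qquad I=\int_0^1|X_r|^2dr.$$
The pair $(I,U)$ lies in $\Omega=\{t>0,\ x>-n/2\}$. Here the factorization required by V&M holds exactly, and $A$ can be characterized without performability.

**Theorem 3.** *In this model:*

*i) $A$ is locally Lipschitz on $\Omega$ and nonincreasing in $U$ for fixed $I$. Outside a null set, $(I,A)$ is a one-to-one function of $(I,U)$.*

*ii) $F_\theta(t|a)=Q_\theta^a\{I\le t\}$ is continuous in $t$. It is smooth in $\theta$ and decreases from 1 to 0. Thus (1), with $T_1=I$ and $B=A$, is an exact conditional confidence distribution.*

*iii) If $f(\mathbf T)$ is bounded and $E_\theta(f|A)=0$ for all $\theta$, then $f=0$ almost surely. In particular, $A$ is a maximal ancillary function of $\mathbf T$.*

*iv) Every ancillary that is a continuous function on $\Omega$, nonincreasing in $U$, is almost surely a function of $A$.*

## 4 Connections with objective Bayesian inference

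In location-scale models, V&M's conditional fiducial distribution is the reference posterior. The next result, in the spirit of Lindley (1958), shows that adaptivity generally destroys this agreement, even if the prior may depend on the ancillary.

**Proposition 3.** *In case G, let $E_\theta I$ be locally bounded. There exist positive continuous prior densities $p_a$, possibly improper, such that (4) is almost surely the posterior under $p_A$, if and only if $I$ is ancillary. In that case $A$ is a function of $I$, and (4) is $N(\hat\theta,1/I)$. No such priors exist for the distribution in Theorem 3 ii).*

## 5 Further examples

### 5.1 First-order autoregression

Let $X_j=\theta X_{j-1}+\sigma\varepsilon_j$, with $X_0=0$ and $n\ge3$. This is case G if $\sigma$ is known and case S otherwise. The polynomial map $(I,\sum X_{j-1}X_j,\sum X_j^2)$ has rank three almost everywhere, as one checks using the last three coordinates. Hence $\mathbf T$ has a density, and Theorems 1 and 2 and Proposition 2 apply for all real $\theta$.

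The ancillary is locally Lipschitz on an open set of probability one. Indeed, the critical values of this map, or of its first two components, form a semialgebraic set with null closure. Over a closed ball disjoint from that closure, the Łojasiewicz inequality bounds the Gram determinant below by a multiple of a negative power of $1+|X|$. Gaussian integration by parts then gives a smooth density there. In case S, smoothness passes to $\mathbf T$ because it is independent of $\sum X_j^2$ when $\theta=0$.

With known variance, $E_\theta I$ depends on $\theta$. By Proposition 3, the fiducial distribution is then not a posterior under any positive continuous prior.

### 5.2 Sequential sampling from an arbitrary model

The optimality extends to discrete data and multidimensional parameters, if the ancillary may be randomized. Let $X_1,X_2,\dots$ be i.i.d. from a family of mutually absolutely continuous laws. Let $S_k$ be sufficient for the first $k$ observations, with $S_{k+1}$ a function of $(S_k,X_{k+1})$. Let $N\ge1$ be a stopping rule with finite expectation for every $\theta$.

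A *representation* consists of a variable $B$ with a known law, independent of the sequence, and stopping rules $N_b$ such that $(N_B,S_{N_B})$ has the law of $(N,S_N)$ for all $\theta$. Define
$$m_k=\Pr(N=k|S_k),\qquad W_0^a=0,\qquad W^a_k=\min\{a,\ m_k+E(W^a_{k-1}|S_k)\},$$
and $N^*_a=\min\{k\ge1:W^a_k=a\}$. This is a form of the filling scheme (Rost, 1971).

**Proposition 4.** *With $A$ uniform on $(0,1)$, $(A,N^*_A)$ is a representation. For every representation and every $\theta$, $E_\theta(N_B|B)$ is smaller than $E_\theta(N^*_A|A)$ in the convex order.*

In a regular model, the conditional information matrix is the conditional expected sample size times the information of one observation. Cox's criterion is thus again maximized uniformly.

## 6 Conclusions and final remarks

For adaptive Gaussian experiments, performability and Cox's criterion determine one conditional model. That model respects sufficiency and supports exact fiducial inference.

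The results have three limitations. Theorem 2 makes no claim about ancillaries that are not performable. The pair $(\hat\theta,A)$ need not determine $\mathbf T$, and we have not proved that (4) agrees with the distribution in Theorem 3 ii). Finally, Theorems 1 and 2 concern one regression coefficient, with or without a scale parameter. Several coefficients with a general random information matrix remain open.

## Appendix

### A1: Useful results on optimal stopping

Let $\mathcal L$ and $P_r$ be the generator and the semigroup of $Z$, and put $V=Gm\le1$. For $|f|\le m$ we have $\mathcal LGf=-f$ in distributions, and
$$Gf(Z_r)+\int_0^rf(Z_q)\,dq\tag{5}$$
is a continuous uniformly integrable martingale with limit $\int_0^\infty f(Z_q)dq$. For $0\le a\le1$ put
$$W_a(z)=\inf_\tau\mathbb E_z\Big[\int_0^\tau m(Z_r)dr+a1\{\tau<\infty\}\Big],\qquad u_a=a-W_a.\tag{6}$$
Let $\tau_a=\inf\{r\ge0:A(Z_r)\ge a\}$ and $h_a(z)=\mathbb P_z(\tau_a<\infty)$.

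We use two standard facts. The value of an optimal stopping problem with a bounded nonnegative Borel reward, continuous along paths, is excessive (Shiryaev, 1978, Ch. 3). Two excessive functions whose sum is a bounded potential are potentials, and their Riesz measures add (Doob, 1984).

**Lemma 1.**

*i) $W_a$ is concave in $a$, $aV\le W_a\le\min(a,V)$, and $\{W_a=a\}=\{A\ge a\}$.*

*ii) If $0\le\phi\le1$ and $G(\phi m)\le a$, then $G(\phi m)\le W_a$.*

*iii) $W_a=G(m1\{A<a\})$.*

*iv) For $a<a'$, $(a'-a)h_{a'}\le W_{a'}-W_a\le(a'-a)h_a$. Hence $W_a=\int_0^ah_b\,db$.*

*Proof.* Optional stopping in (5) gives ii). In particular $W_1=V$. An infimum of affine functions is concave, and $W_0=0$, so $W_a\ge aV$. The rest of i) follows from the definitions.

For iii), note that
$$V-W_a=\sup_\tau\mathbb E_z[(V-a)^+(Z_\tau);\tau<\infty]$$
is excessive. The cost in (6) is at least $a\ge W_a(Z_r)$ on $\{\tau\le r\}$. On $\{\tau>r\}$, its conditional mean at time $r$ is at least $W_a(Z_r)$. Thus $P_rW_a\le W_a$, and $W_a$ is also excessive. It follows that $W_a=G(\rho m)$ with $0\le\rho\le1$.

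By (5), the mean cost of $\tau$ exceeds $W_a(z)$ by
$$\mathbb E_z\Big[\int_0^\tau((1-\rho)m)(Z_r)dr+u_a(Z_\tau)1\{\tau<\infty\}\Big].$$
Along a minimizing sequence, the probability of stopping before $u_a(Z)$ falls to a given $\epsilon>0$ tends to zero. The integral up to that time therefore vanishes almost surely. Let $\epsilon\downarrow0$ and restart at rational times, using the continuity of $u_a(Z)$. This gives $\rho m=m$ almost everywhere on $\{A<a\}$.

It remains to show that $\rho m=0$ almost everywhere on $\{u_a=0\}$. Let $C_\epsilon$ be the closed cube of half-side $\epsilon$ about $z_0$, with half-side $\epsilon^2$ in the $s$ direction in case G. Take $z_0$ to be a density point of $\{u_a=0\}$ and a Lebesgue point of $\rho m$ for these cubes.

Uniformly over starting points in $C_\epsilon$, the probability of leaving $C_{2\epsilon}$ before meeting $\{u_a=0\}$ tends to zero. Indeed, exit before time $\delta\epsilon^2$ is unlikely for small $\delta$. At an independent uniform time in $(0,\delta\epsilon^2)$, the rescaled displacement has a fixed absolutely continuous law, while the relative volume of $\{u_a>0\}$ tends to zero.

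Since $u_a(Z)$ is a submartingale, $\sup_{C_\epsilon}u_a\le o(1)\sup_{C_{2\epsilon}}u_a$. Iterating gives $\sup_{C_\epsilon}u_a=o(\epsilon^2)$. Testing $\mathcal Lu_a=\rho m$ against a rescaled cutoff gives $\int_{C_\epsilon}\rho m=o(|C_\epsilon|)$. This proves iii).

By iii) and (5), $\tau_a$ is optimal in (6). Using $\tau_a$ at level $a'$ and $\tau_{a'}$ at level $a$ gives iv). ⋄

**Lemma 2.** *If $m$ is positive and Lipschitz near $z_0$, then $A$ is Lipschitz near $z_0$.*

*Proof.* Constants below do not depend on $a$. We first show that the $u_a$ are uniformly Lipschitz near $z_0$. Since $u_a$ and $\mathcal Lu_a$ are bounded there, interior estimates bound the spatial gradient. In case G they also bound $\partial_su_a$ in $L^2$.

In that case let $d=u_a(\cdot+(\epsilon,0))-u_a$. On $\{d>0\}$, Lemma 1 iii) gives $\mathcal Ld\ge-C|\epsilon|$. So $d^++C|\epsilon|s$ is a subsolution, and the local maximum principle gives $d^+\le C'|\epsilon|$ on a smaller cube. As $\epsilon$ has either sign, $\partial_su_a$ is bounded.

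Now let $z$ and $z+e$ lie in a small cube about $z_0$, with $A(z)<a$. Let $\zeta$ be the exit time from the doubled cube, and put $K=\mathbb E_z\int_0^{\zeta\wedge\tau_a}m(Z_r)dr>0$. By (5),
$$\mathbb E_z[u_a(Z_\zeta);\zeta<\tau_a]=K+u_a(z)>K.$$
Dynkin's formula for $|Z-z|^2$ gives $\mathbb P_z(\zeta<\tau_a)\le C\,\mathbb E_z(\zeta\wedge\tau_a)\le C'K$. For $a<a'\le1$, convexity gives $u_{a'}\ge(a'/a)u_a$. Applying (5) to the translated path, we obtain
$$u_{a'}(z+e)\ge\mathbb E_z[u_{a'}(Z_\zeta+e);\zeta<\tau_a]-\mathbb E_z\int_0^{\zeta\wedge\tau_a}m(Z_r+e)dr\ge\Big(\frac{a'}a-1-C''|e|\Big)K.$$
Letting $a\downarrow A(z)$ yields $A(z+e)\le(1+C''|e|)A(z)$, which is trivial if $A(z)=1$. Exchanging the two points completes the proof. ⋄

### A2: Proofs

*Proof of Proposition 1.* Potentials are lower semicontinuous, so a bound almost everywhere suffices.

In case G, under $\theta=0$, the Dambis–Dubins–Schwarz theorem gives $U=\beta_I$, with $\beta$ a Brownian motion and $I$ a stopping time. For $t'<t$,
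$$\frac{\varphi_{t-t'}(x-x')}{\varphi_t(x)}=\frac{\varphi_{s'-s}(y'-y)}{\varphi_{s'}(y')}.$$
The strong Markov property therefore gives, almost everywhere,
$$G\mu(1/t,x/t)=\Pr\nolimits_0(I<t\mid\beta_t=x)\le1.\tag{7}$$

In case S, fix $z=(s,\theta)$ and take $\sigma=1$. Under $\Pr_\theta$, each $\xi_j$ is a homogeneous function of $\varepsilon_1,\dots,\varepsilon_{j-1}$. Let $v_j=(s\xi_j,\varepsilon_j)'$, and let $\lambda_1\ge\lambda_2$ be the eigenvalues of $\sum v_jv_j'$. With $\omega$ uniform on the unit sphere of $\mathbb R^{n+1}$,
$$G\mu(z)=E_\theta\frac{g(z,\mathbf T)}{g_\theta(\mathbf T)}=E\Big[|\varepsilon|^n\big(\lambda_1+\lambda_2-2\omega_1\sqrt{\lambda_1\lambda_2}\big)^{-n/2}\Big].$$
By homogeneity we may take $\varepsilon$ uniform on the unit sphere. By the Gegenbauer and Euler integrals for the hypergeometric function, the average over $\omega$ is
$$\lambda_1^{-n/2}\,{}_2F_1\Big(\frac n2,\frac12;\frac{n+1}2;\frac{\lambda_2}{\lambda_1}\Big)=C_n\int_0^{\lambda_1^{-1/2}}\frac{r^{n-1}dr}{\sqrt{(1-r^2\lambda_1)(1-r^2\lambda_2)}}.$$
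Let $\delta(M)=(\det M)^{-1/2}$ if $M$ is positive definite, and $\delta(M)=0$ otherwise. In polar coordinates,
$$G\mu(z)=C_n'\int_{\mathbb R^n}\delta\Big(\mathrm{Id}-\sum v_jv_j'\Big)d\varepsilon.$$
For $M$ positive definite and $v=(b,e)'$, completing the square gives
$$\int\delta(M-vv')\,de=\pi M_{11}^{-1/2}1\{b^2<M_{11}\},$$
which is largest at $b=0$. For other $M$ the integral is zero. So the integral over $\mathbb R^n$ can only increase when we replace $\xi_n$ by zero, then $\xi_{n-1}$, and so on. When all $\xi_j$ vanish, $\lambda_1=|\varepsilon|^2$ and $\lambda_2=0$, and the expression equals 1. ⋄

*Proof of Theorem 1.* By (2) and Lemma 1 i) and iii),
$$\Pr\nolimits_\theta(A<a)=W_a(0,\theta)=a.$$

Start $Z$ at $(0,\theta)$ and let $0<b<1$. The set of times at which $A(Z_r)\ge b$ is closed and contains 0. It is bounded, because $A\le V$ and $V(Z_r)\to0$. Let $\Lambda_b$ be its maximum. By the Markov property and Lemma 1,
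$$\int_0^a\mathbb P(\Lambda_b\ge r|\mathcal F_r)\,db=W_a(Z_r)=\mathbb E\Big[\int_r^\infty(m1\{A<a\})(Z_q)dq\,\Big|\,\mathcal F_r\Big].$$
Letting $r\downarrow0$ and using monotonicity in $b$ shows that $\Lambda_b>0$ almost surely. The identity also shows that the random measures $\int_0^a\delta_{\Lambda_b}db$ and $(m1\{A<a\})(Z_q)dq$ have the same mean on predictable rectangles, hence on all predictable processes. Thus, for bounded Borel $f$,
$$E_\theta[f(\mathbf T);A<a]=\int_0^a\mathbb E_{(0,\theta)}f(Z_{\Lambda_b})\,db.$$

In case G write $Z_s=(s,Y_s)$. Then $tY_{1/t}$ is a Brownian motion with drift $\theta$, and $1/\Lambda_a$ is its first entrance time in $\{A\ge a\}$. The likelihood ratio identity gives $Q^a_\theta=g_\theta\pi_a$. In case S this form follows from Chung (1973): the last exit law from a transient set is the Green function times a measure independent of the starting point.

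Next, $\int_a^{a'}G\pi_b\,db=W_{a'}-W_a\le a'-a$. Hence $G\pi_b(z)\le1$ for almost all $(b,z)$, and lower semicontinuity shows that $A$ is performable. Part iii) is Lemma 2. ⋄

*Proof of Theorem 2.* For $D\in\sigma(B)$ put $\phi_D=\Pr(D|\mathbf T)$, which is free of $\theta$, and $w_D=G(\phi_Dm)$. If $\Pr(D)=a$, performability gives $w_D=E[G\mu_B;D]\le a$. By Lemma 1 ii),
$$w_D\le W_a.\tag{8}$$

For (a), we may take losses $\ell_j(\theta)\in[0,1]$. With prior $\Pi$, put $\psi=\inf_j\int\ell_j(\theta)g_\theta\,\Pi(d\theta)$. Then $E[\mathcal I(B);D]=\int\psi\phi_Dm$. The measure $\gamma=\psi\,dz$ is an infimum of occupation measures. So $\gamma P_r$ increases to $\gamma$ as $r\downarrow0$, and $\int m\,d(\gamma P_r)\to0$ as $r\to\infty$. Consequently
$$\int\psi\phi_Dm=\lim_{r\downarrow0}\frac1r\int w_D\,d(\gamma-\gamma P_r).$$
By (8), $E[\mathcal I(B);D]\le E[\mathcal I(A);A<a]$.

For (b), take $\mathcal I$ to be one minus the affinity, and put $\psi=(g_\theta g_{\theta'})^{1/2}$. Then $\psi(z')=\int k(z)g(z,z')dz$, where
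$$k=\psi\,|\nabla\log(g_\theta/g_{\theta'})|^2/8>0\quad\text{almost everywhere.}$$
In case G the gradient is in $y$, and the identity follows from the Chapman–Kolmogorov equation. In case S it is the Riesz representation of $\psi$, which vanishes at infinity and has no point mass at either pole.

For (c), the Chapman–Kolmogorov equation gives $\Pr_\theta(S>s,D)=\int g_\theta(s,y)w_D(s,y)dy$. Hence $E_\theta[I;D]=\int(a-w_D)k\,dz$, with $k=g_\theta/s^2>0$. For both (b) and (c), therefore,
$$E[\mathcal I(B);D]-E[\mathcal I(A);A<a]=\int(W_a-w_D)\,k\,dz\ge0.\tag{9}$$
Taking $D=\{\mathcal I(B)<c\}$ gives $E(c-\mathcal I(B))^+\le E(c-\mathcal I(A))^+$ for every $c$. As the means agree, this is the convex order. For (a), apply the same step to $-\mathcal I$.

We turn to uniqueness. Under the convex order, equal finite variances imply equal laws, so assume equal laws. Using independent randomization to break ties, construct a uniform variable $R$ of which $\mathcal I(B)$ is a nondecreasing function. The pair $(B,R)$ is a performable ancillary. By concavity of $W_a$ in $a$, $\mathcal I(A)$ is a nondecreasing function of $A$.

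The left side of (9) thus vanishes for $D=\{R<a\}$, and $w_D=W_a$ almost everywhere. Applying $\mathcal L$ gives $\phi_D=1\{A<a\}$ almost surely. Hence $R=A$. Since $A$ does not involve the added randomization, it is a function of $B$.

Finally take any $D\in\sigma(B)$, and put $a_j=j/K$ and $D_j=D\cap\{a_j\le A<a_{j+1}\}$. We have $w_{D_j}\le\Pr(D_j)$, and likewise for the complement of $D$. The two potentials add to $W_{a_{j+1}}-W_{a_j}$, which equals $1/K$ on $\{A\ge a_{j+1}\}$. Both bounds are therefore equalities on that set. By (5), $w_{D_j}\ge\Pr(D_j)h_{a_{j+1}}$ everywhere.

Summing and letting $K\to\infty$ gives, with $p(a)=\Pr(D|A=a)$,
$$w_D\ge\int_0^1p(a)h_a\,da=G(p(A)m).$$
The same bound for the complement forces equality. So $\Pr(D|\mathbf T)=\Pr(D|A)$. Thus $B$ and $\mathbf T$ are independent given $A$, and $\mu_B=\pi_A$. ⋄

*Proof of Proposition 2.* On the event in (4) we have $\hat\theta\ge y$. There $g_\theta$ increases in $\theta\le y$ and tends to 0 as $\theta\to-\infty$. On the complement, $g_\theta$ decreases in $\theta\ge y$ and tends to 0 as $\theta\to\infty$. This gives monotonicity and the limits. Continuity follows from Scheffé's lemma.

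At positive times, $Z$ almost surely misses any fixed $(s,y)$, which in case S is a sphere of codimension at least two. So $Q_\theta^a$ has no atoms, and the lexicographic probability integral transform is uniform. ⋄

The proof of Theorem 3 needs two lemmas. We work in the coordinates $(t,x)$ and put $v=1-V$.

**Lemma 3.** *In the Ornstein–Uhlenbeck model, $v=0$ outside $\Omega$. On $\Omega$, $m$ is smooth and positive, $v$ is continuous and positive, and $\kappa=m/v$ is strictly decreasing in $x$.*

*Proof.* Take $\theta=0$. Let $\nu_\ell(t,x)$ be the density of $(I,U)$ when the paths are observed up to time $r=\ell/n$. The Bessel bridge formula (Pitman & Yor, 1982) is
$$E\big(e^{-\lambda^2I/2}\,\big|\,|X_r|^2=b\big)=\Big(\frac{\lambda r}{\sinh\lambda r}\Big)^{n/2}\exp\Big\{-\frac b{2r}(\lambda r\coth\lambda r-1)\Big\}.$$
The first factor corresponds to an infinite sum of gamma variables, with a positive density and a rapidly decreasing characteristic function. The second corresponds to a driftless infinitely divisible law on $[0,\infty)$. Hence $\nu_\ell$ is jointly continuous, positive, and smooth in $(t,x)$ wherever $t,\ell,2x+\ell>0$. A change of variables gives $m=t^2\nu_n/\varphi_t(x)$.

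Continue the paths for all time, and let $\beta$ be the Brownian motion in (7). Let $L_t$ be $n$ times the time at which the information reaches $t$. Then
$$Y_t:=2\beta_t+L_t\ge0,\qquad L_t=\int_0^t\frac n{Y_q}\,dq,\qquad I=\inf\{t:L_t=n\}.$$
Changing variables from $\ell$ to $t$ shows that, for almost all $t$, $(\beta_t,L_t)$ has density $(2x+\ell)\nu_\ell(t,x)/n$. Let $\Phi(x,\ell)$ be its integral over the second variable up to $\ell$. By (7), $\Phi(x,n)=\varphi_t(x)v$ almost everywhere.

The function $v$ is continuous off the line $x=-n/2$, because $m$ is locally bounded there. It is thus positive above the line and zero below it. It vanishes on the line by continuity along paths. Also, almost everywhere in $\Omega$,
$$\kappa=\frac{nt^2}{2x+n}\,\partial_\ell\log\Phi(x,\ell)\big|_{\ell=n}.$$
Since $\kappa$ is continuous, it suffices to prove, for almost all $t$ and $x<x'$,
$$\Phi(x,\ell)\Phi(x',\ell')\le\Phi(x,\ell')\Phi(x',\ell)\qquad(\ell<\ell').\tag{10}$$

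We use a drift-implicit scheme, as in Alfonsi (2005). Put $h=t/J$ and $\Psi(x,\ell)=\ell-nh/(2x+\ell)$ on $\{2x+\ell>0\}$. Define $\ell_0=0$ and $\Psi(\beta_{jh},\ell_j)=\ell_{j-1}$. The errors $e_j=\ell_j-L_{jh}$ satisfy
$$e_j-e_{j-1}=n\int_{(j-1)h}^{jh}\Big(\frac1{Y_{jh}+e_j}-\frac1{Y_q}\Big)dq.$$
Let $\omega$ be the modulus of continuity of $Y$ on $[0,t]$ at distance $h$. If $e_j>\omega$ then $e_j<e_{j-1}$, and if $e_j<-\omega$ then $e_j>e_{j-1}$. By induction $|e_j|\le\omega$, so $\ell_J\to L_t$ as $J\to\infty$.

Write $\Pr(\beta_{jh}\in dx,\ell_j\le\ell)=\Phi_j(x,\ell)dx$. Starting from $\tilde\Phi_1=\varphi_h(x)1\{\ell\ge0\}$,
$$\Phi_j(x,\ell)=\tilde\Phi_j(x,\Psi(x,\ell))1\{2x+\ell>0\},\qquad\tilde\Phi_{j+1}(\cdot,\ell)=\varphi_h*\Phi_j(\cdot,\ell).$$
We claim that all these functions are jointly log-concave, are nondecreasing in $\ell$, and satisfy (10). Gaussian convolution preserves log-concavity (Prékopa, 1973). It preserves (10) because its kernel is totally positive (Karlin, 1968). The substitution preserves the first two properties because $\Psi$ is concave and increasing in $\ell$.

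For (10), we may assume $\Phi_j(x,\ell)>0$. Then
$$\frac{\tilde\Phi_j(x,\Psi(x,\ell))}{\tilde\Phi_j(x,\Psi(x,\ell'))}\le\frac{\tilde\Phi_j(x',\Psi(x,\ell))}{\tilde\Phi_j(x',\Psi(x,\ell'))}\le\frac{\tilde\Phi_j(x',\Psi(x',\ell))}{\tilde\Phi_j(x',\Psi(x',\ell'))}.$$
The first inequality is the induction hypothesis. For the second, $\Psi_x>0$ and $\Psi_{x\ell}<0$, so the interval between the two arguments moves right and shrinks, while $\log\tilde\Phi_j(x',\cdot)$ is concave and nondecreasing. This proves the claim.

Integrate (10) for $\Phi_J$ over disjoint intervals in $x$ and $x'$, and let $J\to\infty$. Shrinking the intervals gives (10) for $\Phi$. ⋄

**Lemma 4.** *Let $O=\{x<b(t)\}$, with $b\ge-n/2$ lower semicontinuous. Let $f$ be bounded and vanish on $O$, with $E_\theta f=c$ for all $\theta$. Then $G(fm)=c$ on $O$ and on the line $x=-n/2$.*

*Proof.* The function $w=G(fm)$ solves the backward heat equation in the open set $O$. Fix $k>n/2$ and start $Z$ at $(0,\theta)$ with $\theta<0$. It meets the line $y=-ks$ at a finite time $\zeta$, before entering $\Omega$. So $\mathbb Ew(Z_\zeta)=c$.

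The density of $\zeta$ is $|\theta|(2\pi s^3)^{-1/2}\exp\{-(ks+\theta)^2/(2s)\}$. This is a complete exponential family in $1/s$. Hence $w=c$ on each such line, that is, on $\{x<-n/2\}$. Spatial analyticity extends the equality to $O$, and continuity along paths extends it to $x=-n/2$. ⋄

*Proof of Theorem 3.* By Lemmas 1–3, $A$ is locally Lipschitz on $\Omega$ and equals 1 outside it.

*Monotonicity.* Fix $0<a<1$ and put $R=v-u_a\ge(1-a)v$. Run independent copies $Z,Z'$ from $(s,y)$ and $(s,y')$, with $y<y'$, until they meet. A prime denotes evaluation at $Z'$. Consider
$$\Delta=Rv'-R'v=u_a'v-u_av'.$$
The drifts of $v(Z)$ and $R(Z)$ are $m$ and $m1\{A\ge a\}$. While $A(Z)<a$, both copies are in $\Omega$, and by Lemma 3 the drift of $\Delta$ is at most
$$Rm'-R'm=\kappa'\Delta-(\kappa-\kappa')R'v<\kappa'\Delta.\tag{11}$$
If $\Delta<0$, then $A(Z)<a$. So if $\Delta$ started negative, it would be a bounded supermartingale until it reached 0. It reaches 0 no later than the meeting time, which is finite. This contradicts optional stopping. Hence $\Delta\ge0$, and $A$ is nonincreasing in $x$.

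*No atoms.* Suppose both starting points lie in $\{A\ge a\}$. We claim that $Z$ returns to this set immediately. This is clear if it starts outside $\Omega$. Otherwise, if the claim failed, the zero-one law would give an almost surely positive initial time interval on which (11) holds. After localization, $\Delta\exp(-\int\kappa')$ would start at zero, stay nonnegative and have strictly negative drift, which is impossible.

A last exit at a fixed time $s$ can thus occur only from the top point of the section of $\{A\ge a\}$, and this has probability zero. So $I$ has no atoms under $Q^a_\theta$.

*Part i).* Suppose that, with positive probability, $U$ lies in a nondegenerate interval on which $A(I,\cdot)$ is constant. Then $A=A(I,x)$ with positive probability for some rational $x>-n/2$. Almost every level set of the locally Lipschitz function $A(\cdot,x)$ is countable. So $I$ would have conditional atoms, a contradiction. Hence $(I,A)$ determines $U$ outside a null set.

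*Part ii).* Continuity in $t$ was just proved. Smoothness follows by differentiating the likelihood on $\{I\le t\}$, where $U$ has all exponential moments. Raising the drift delays entrance in $\{A\ge a\}$ path by path, so $F_\theta$ decreases. Since the stopping sets are nested and contain $\{x\le-n/2\}$,
$$\Pr(\beta_t+\theta t\le-n/2)\le F_\theta(t|a)\le a^{-1}\Pr\nolimits_\theta(I\le t).$$
The left side tends to 1 as $\theta\to-\infty$. The right side tends to 0 as $\theta\to\infty$, because $I\ge|\int_0^1X_rdr|^2$ and this Gaussian vector has diverging variance.

*Part iii).* Let $|f|\le1$, $a_j=j/K$ and $w_j=G(fm1\{a_j\le A<a_{j+1}\})$. For $j\le K-2$, apply Lemma 4 with $b(t)=\sup\{x:A(t,x)>a_{j+1}\}$. It gives $w_j=0$ on $\{A\ge a_{j+2}\}$. Stopping at $\tau_{a_{j+2}}$ and using Lemma 1,
$$|w_j|\le W_{a_{j+1}}-W_{a_j}-h_{a_{j+2}}/K\le(h_{a_j}-h_{a_{j+2}})/K.$$
Also $|w_{K-1}|\le1/K$. Thus $|G(fm)|\le3/K$ for all $K$, and $fm=0$.

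*Part iv).* An upper level set of such an ancillary is $O\cap\Omega$, with $O$ as in Lemma 4. Let its probability be $1-a$, with $0<a<1$. Then $w=G(m1_{O^c})$ equals $a$ on $O$. So $w$ is the cost in (6) of the hitting time of $O$, and $w\ge W_a$.

Take $(t,x)\in\Omega$ with $A(t,x)>a$. Some half-strip $\{|t'-t|<\epsilon,\ x'<x+\epsilon\}$ lies in $\{A>a\}$. Start $Z$ in it at a point with $t'>t$ and $x'<-n/2$, where $w=W_a=a$. If $\zeta$ is the exit time, (5) gives
$$0=\mathbb E(w-W_a)(Z_\zeta)+\mathbb E\int_0^\zeta(m1_{O^c})(Z_r)dr.$$
Both terms are nonnegative, so $O^c$ is null near $(t,x)$. Hence $\{A>a\}\subset O$ almost surely. The two sets have the same probability, so they coincide almost surely. ⋄

*Proof of Proposition 3.* If $I$ is ancillary, $\int\varphi_s(y-\theta)V(s,y)dy=\Pr(S>s)$ is free of $\theta$. So $V$ and $m$ depend on $s$ only. Then $\min(a,V)=G(m1\{V<a\})$, and Lemma 1 i) and ii) give $A=V$. Conditioning on $A$ is conditioning on $I$, and (4) is the flat-prior posterior.

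Conversely, assume that the priors exist, and fix $a$ outside a null set. Under $Q_0^a$, the variable $\eta=H_{\mathbf T}(0)$ is uniform and determines the function $H_{\mathbf T}$. A posterior determines the likelihood, so $U$ and $I$ are functions of $\eta$. Wald's second identity and the bound on $E_\theta I$ justify Fubini's theorem. Equating the fiducial and posterior densities gives, for almost all $(\eta,\theta)$,
$$\int_0^\eta(U-\theta I)e^{\theta U-\theta^2I/2}\,d\eta'=p_a(\theta)\,e^{C(\eta)+\theta U(\eta)-\theta^2I(\eta)/2}.$$
Since $\hat\theta$ is nonincreasing in $\eta$, the left side is unimodal in $\eta$. It is positive almost everywhere, hence throughout $(0,1)$. Taking logarithms at three values of $\theta$ shows that $C,U,I$ have locally absolutely continuous versions. Differentiating, for almost all $\eta$ and all $\theta$,
$$p_a(\theta)\,(C'+\theta U'-\theta^2I'/2)=e^{-C}(U-\theta I).$$
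The polynomial on the left vanishes at $U/I$, so $1/p_a$ is affine. Being positive on $\mathbb R$, it is constant, and then $I'=0$. Thus $I$ is a function of $A$.

For the distribution in Theorem 3 ii), apply the same argument on an interval where the three integrals are positive. It produces a conditional atom of $I$, which that theorem excludes. ⋄

*Proof of Proposition 4.* By induction, $W_k^a$ is concave and 1-Lipschitz in $a$, with $W_k^0=0$ and $W^1_k=\Pr(N\le k|S_k)$. Its left derivative $h^a_k$ equals 1 where $W^a_k=a$, and equals $E(h^a_{k-1}|S_k)$ elsewhere. Given $S_{k-1}$, the first $k-1$ observations are independent of $S_k$, so $\Pr(N^*_a\le k|S_k)$ obeys the same recursion. Integrating in $a$,
$$\Pr(N^*_A\le k,\ A<a\mid S_k)=W^a_k.$$
At $a=1$ this shows that $(A,N^*_A)$ is a representation.

For another representation and $D\in\sigma(B)$ of probability $a$, put $w_k=\Pr(N_B\le k,D|S_k)$. Then $w_k\le\min\{a,\ m_k+E(w_{k-1}|S_k)\}$, so $w_k\le W^a_k$ by induction. Taking expectations and summing tail probabilities gives $E_\theta[N_B;D]\ge E_\theta[N^*_A;A<a]$. The convex order follows as after (9). ⋄
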